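# LIPSCHITZ MODULUS IN CONVEX SEMI-INFINITE OPTIMIZATION UNDER THE EXTENDED NÜRNBERGER CONDITION: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a canonically perturbed convex semi-infinite program with continuous data and a compact metric index set, satisfying the extended Nürnberger condition. Cánovas, Hantoute, López and Parra bounded the Lipschitz modulus of its optimal set mapping from above by means of differences of convex functions, and proved that the bound is exact for finitely many constraints. We give a short, self-contained proof of their theorem which uses only textbook convex analysis. Two complements follow under the same condition. The bound is also exact for infinitely many constraints if its activity tolerance is held at a small positive value. For linear problems, in any dimension, the modulus is the largest norm of the inverse of a Karush-Kuhn-Tucker basis matrix.

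**Mathematics Subject Classification.** 90C34, 90C31, 90C25, 49J53.

**Keywords and phrases.** Convex semi-infinite programming, Lipschitz modulus, Nürnberger condition, d.c. functions.

## 1. INTRODUCTION

The purpose of this paper is to give an elementary proof of the main result of Cánovas, Hantoute, López and Parra [8] (Thm. 4.1 there, and Thm. 4.1 below). Under the extended Nürnberger condition, that result bounds the rate at which the solution of a convex semi-infinite program moves under perturbations, and it gives the exact rate when there are finitely many constraints. The bound is written with *d.c. functions* (differences of convex functions) built from the constraints.

The problems in question are

$$P(c,b):\qquad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g_t(x)\le b_t,\ \ t\in T. \tag{1.1}$$

Here $T$ is a compact metric space, $f,g_t:\mathbb R^n\to\mathbb R$ are convex, and $g_t(x)$ is jointly continuous in $(t,x)$. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^n$ and measure the parameter $(c,b)\in\mathbb R^n\times C(T,\mathbb R)$ by $\max\{\|c\|,\|b\|_\infty\}$. The feasible and optimal sets are denoted by $\mathcal F(b)$ and $\mathcal F^*(c,b)$, and $T_b(x):=\{t\in T\mid g_t(x)=b_t\}$ collects the active indices. A *Slater point* for $b$ is a point $x^0$ with $g_t(x^0)<b_t$ for every $t$.

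Call a finite set $D\subset T$ a *KKT (Karush-Kuhn-Tucker) set at* $(c,x)$ if

$$0_n\in\partial f(x)+c+\sum_{t\in D}\lambda_t\,\partial g_t(x)\quad\text{for some }\lambda_t\ge0,\ t\in D.$$

Fix a nominal parameter $(\bar c,\bar b)$ and $\bar x\in\mathcal F^*(\bar c,\bar b)$. The *extended Nürnberger condition* (ENC; see [9,15]) requires that $\bar b$ have a Slater point, and that no subset of $T_{\bar b}(\bar x)$ with fewer than $n$ elements be a KKT set at $(\bar c,\bar x)$. Throughout, ENC refers to this nominal point. It makes $\mathcal F^*$ single-valued near $(\bar c,\bar b)$ (Prop. 3.1), and the *Lipschitz modulus* is then

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b):=\limsup_{\substack{(c,b),(c',b')\to(\bar c,\bar b)\\ (c,b)\ne(c',b')}}\frac{\|\mathcal F^*(c,b)-\mathcal F^*(c',b')\|}{\|(c,b)-(c',b')\|}. \tag{1.2}$$

The formulae of [8] also involve the distance from $b$ to the right-hand sides that make a given point optimal:

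$$f_b(z):=\inf\{\|b-b'\|_\infty\mid z\in\mathcal F^*(\bar c,b')\}.$$

The proof in [8] comes at the end of a chain of papers. It takes the strong Lipschitz stability of $\mathcal F^*$ from [9]. From [6] it takes the stability of KKT indices, the lower semicontinuity of the inverse mapping, and expressions for the modulus through regular subdifferentials and strong slopes of $f_b$. These expressions rest, *via* [5], on Ioffe's criteria for metric regularity [14]. Related work treats minimal subproblems [7], calmness of linear programs [10] and quadratic programs [3], but we know of no other proof of the theorem.

None of those results is assumed here. The argument has three ingredients.

- A single continuous function of $n+1$ subgradients has no zeros under ENC, so its sign is locally constant. This gives all the stability we need, including versions of results in [6,9].
- A pointwise maximum gives explicitly a nearest right-hand side that makes $z$ optimal. This recovers the representation of $f_b$ in [8], Theorem 3.1, and replaces the constructions by Urysohn's lemma in [8,10]. Similar maxima appear, for finite $T$, in [3].
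- The upper bound follows from one minimization in $\mathbb R^n$ with a smoothed norm as penalty. The reverse inequality follows by moving the parameter along a segment.

The last two devices are classical. The first is a finite-dimensional form of the variational principles of Ekeland [12] and Borwein and Preiss [2]. The second is the usual way of showing that slope criteria are necessary [1,14]. We apply them directly to the d.c. functions, so that neither slopes nor a general regularity criterion are needed.

The paper is organized as follows. Section 2 fixes notation and lists the standard facts used. Section 3 describes $\mathcal F^*$ and $f_b$ near the nominal point. Section 4 proves the theorem. Section 5, which is not needed for that proof, contains the two complements.

## 2. NOTATION AND BASIC TOOLS

We write $\|\cdot\|_*$ for the dual norm, $d_*$ for its distance, and $\operatorname{co}$ for the convex hull. The conventions are $\inf\emptyset=+\infty$, $1/0=+\infty$ and $1/(+\infty)=0$. The function $t\mapsto g_t(x)$ is denoted by $g(x)$. Since $T$ is compact, $g:\mathbb R^n\to C(T,\mathbb R)$ is continuous. For $\delta\ge0$, put

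$$T^\delta:=\{t\in T\mid g_t(\bar x)\ge\bar b_t-\delta\},$$

$$\mathcal T^\delta:=\{D\subset T^\delta\mid |D|=n,\ D\text{ is a KKT set at }(\bar c,\bar x)\}.$$

In [8], $\mathcal T^\delta$ is written $\mathcal T^\delta_{\bar b}(\bar x)$, and $\mathcal T^0$ is written $\mathcal T_{\bar b}(\bar x)$.

Besides the separation and Carathéodory theorems, we use three standard facts.

**(F1)** If $b$ has a Slater point and $x\in\mathcal F^*(c,b)$, then $T_b(x)$ contains a KKT set at $(c,x)$ with at most $n$ elements. This is the KKT theorem ([13], Chap. 7) combined with Carathéodory's theorem. In particular, ENC implies $\mathcal T^0\neq\emptyset$.

**(F2)** If $(t_k,x_k)\to(t,x)$ and $u_k\in\partial g_{t_k}(x_k)$, then a subsequence of $\{u_k\}$ converges to an element of $\partial g_t(x)$. The same holds for $f$. Indeed, $\|u_k\|_*\le\max_{\|y\|\le1}g_{t_k}(x_k+y)-g_{t_k}(x_k)$ is bounded, and the subgradient inequality passes to the limit.

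**(F3)** A convex function $h:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and its directional derivative $h'(z;\cdot)$ is the support function of the non-empty compact convex set $\partial h(z)$ ([16], Thms. 10.4 and 23.4).

For $D\subset T$ with $|D|=n$, the d.c. function introduced in [8] is

$$f_b^D(z):=\max\Big\{\max_{t\in T}\,(g_t(z)-b_t);\ \ b_t-g_t(z),\ t\in D\Big\}\ \ge 0.$$

It equals $f^D_{1,b}-f^D_{2,b}$, where

$$f^D_{2,b}:=\sum_{t\in D}(g_t-b_t),\qquad f^D_{1,b}:=f_b^D+f^D_{2,b}.$$

Both functions are convex, because adding $f^D_{2,b}$ makes each term of the maximum convex. With $A\div B:=\{v\mid v+B\subset A\}$, set

$$\Delta_b^D(z):=\partial f^D_{1,b}(z)\div\partial f^D_{2,b}(z).$$

An inclusion between compact convex sets amounts to an inequality between their support functions. Hence (F3) gives the familiar description (*cf.* [11])

$$v\in\Delta_b^D(z)\iff\langle v,w\rangle\le (f_b^D)'(z;w)\ \text{ for all }w\in\mathbb R^n. \tag{2.1}$$

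Finally, for $u=(u_0,\dots,u_n)\in(\mathbb R^n)^{n+1}$, consider the continuous function

$$m(u):=\min_{\|w\|=1}\ \max_{0\le i\le n}\langle u_i,w\rangle .$$

**Lemma 2.1.** *One has $m(u)\ge0$ if and only if $0_n\in\operatorname{co}\{u_0,\dots,u_n\}$. Moreover, $m(u)=0$ if and only if $0_n\in\operatorname{co}\{u_i\mid i\ne j\}$ for some $j$.*

*Proof.* The first statement is the separation theorem. If $m(u)=0$ and $w$ attains the minimum, a vanishing convex combination of the $u_i$ can only involve vectors of the hyperplane $w^\perp$. By Carathéodory's theorem in that hyperplane, $n$ of them suffice.

Conversely, let $0_n\in\operatorname{co}\{u_i\mid i\neq j\}$. These $n$ vectors are linearly dependent, so they are all orthogonal to some unit vector $w$. Choosing its sign so that $\langle u_j,w\rangle\le0$ gives $m(u)\le0$, and the first statement gives $m(u)\ge 0$. $\square$

## 3. LOCAL DESCRIPTION OF $\mathcal F^*$ AND $f_b$

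This section shows that, near the nominal point, a feasible point is optimal exactly when some member of $\mathcal T^\delta$ is active at it. The representation of $f_b$ then follows directly.

**Lemma 3.1.** *Assume ENC. There are $\delta_0>0$ and open balls $W$ and $U$, centered at $\bar c$ and $\bar x$, such that the following hold for all $\delta\in[0,\delta_0]$ and $(c,x)\in W\times U$.*

(i) *For each $D\in\mathcal T^\delta$ there is $\alpha>0$ such that, for all $y\in\mathbb R^n$,*

$$\alpha\|y-x\|\le\max\{f(y)-f(x)+\langle c,y-x\rangle;\ \ g_t(y)-g_t(x),\ t\in D\}. \tag{3.1}$$

(ii) *Every KKT set $D\subset T^\delta$ at $(c,x)$ with $|D|\le n$ belongs to $\mathcal T^\delta$.*

(iii) *The $n$-tuples that enumerate members of $\mathcal T^\delta$ form a closed and open subset of the compact space $(T^\delta)^n$.*

*Proof.* For $\mathbf t=(t_1,\dots,t_n)\in T^n$, consider the non-empty convex set

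$$K(c,x,\mathbf t):=(\partial f(x)+c)\times\partial g_{t_1}(x)\times\dots\times\partial g_{t_n}(x).$$

*Step 1. If $\mathbf t\in(T^0)^n$, then $m$ has no zero in $K(\bar c,\bar x,\mathbf t)$.* A zero would give a convex combination $\sum_i\mu_iu_i=0_n$ with some $\mu_j=0$. A Slater point $x^0$ satisfies $\langle u_i,x^0-\bar x\rangle<0$ for $i\ge1$, so $\mu_0>0$. Then $\{t_i\mid i\neq j\}$ is a KKT set with fewer than $n$ elements, against ENC. (Terms with a repeated index merge, since subdifferentials are convex.)

*Step 2. The sign of $m$.* There are $\delta_0$, $W$ and $U$ such that $m$ has no zero in $K(c,x,\mathbf t)$ for any $(c,x,\mathbf t)\in W\times U\times(T^{\delta_0})^n$. Otherwise there would be zeros $u^k\in K(c^k,x^k,\mathbf t^k)$ with $(c^k,x^k)\to(\bar c,\bar x)$ and $\mathbf t^k\in(T^{1/k})^n$. By compactness of $T$ and (F2), a subsequence would converge to a zero excluded in Step 1.

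On each of these convex sets $K(c,x,\mathbf t)$, the function $m$ therefore has a single sign. By (F2), the triples of either sign form a relatively closed set, so the sign is locally constant. As $W\times U$ is connected, the sign depends on $\mathbf t$ alone. Call $\mathbf t$ *positive* if this sign is positive.

*Step 3. Conclusion.* By Lemma 2.1, every enumeration of a member of $\mathcal T^\delta$ is positive. Conversely, let $\mathbf t\in(T^\delta)^n$ be positive. Every $u\in K(\bar c,\bar x,\mathbf t)$ then has a vanishing convex combination, and no such combination has a zero weight. Hence the $t_i$ form a KKT set at $(\bar c,\bar x)$. They are distinct, since $t_i=t_j$ would allow us to take $u_i=u_j$ and merge two weights. Thus the tuples in (iii) are exactly the positive tuples in $(T^\delta)^n$, and (iii) follows from Step 2.

For (i), enumerate $D$ as $\mathbf t$, take any $u\in K(c,x,\mathbf t)$, put $\alpha:=m(u)$, and apply the subgradient inequalities.

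For (ii), list the elements of $D$. If $|D|<n$, complete the list to an $n$-tuple with indices from $T^0$, giving them zero multipliers. We obtain $\mathbf t\in(T^\delta)^n$ and $u\in K(c,x,\mathbf t)$ with $m(u)\ge0$, and with $m(u)=0$ if $|D|<n$. By Step 2, $|D|=n$ and $\mathbf t$ is positive. $\square$

From now on, $\delta_0$, $W$ and $U$ are those of Lemma 3.1.

**Proposition 3.1.** *Assume ENC and fix $\delta\in\,]0,\delta_0]$.*

(i) *If $x\in U\cap\mathcal F(b)$ and $T_b(x)$ contains a member of $\mathcal T^\delta$, then $\mathcal F^*(c,b)=\{x\}$ for all $c\in W$.*

(ii) *There are an open ball $V$ centered at $\bar b$ and a map $x^*:V\to U$, continuous at $\bar b$, such that $\mathcal F^*(c,b)=\{x^*(b)\}$ on $W\times V$. For each $b\in V$, the set $T_b(x^*(b))$ contains a member of $\mathcal T^\delta$.*

*Proof.* (i) Apply (3.1) to the active member $D$ and a feasible $y\ne x$. The terms indexed by $D$ are non-positive, so the first term is positive.

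(ii) Put $F:=f+\langle\bar c,\cdot\rangle$, and let $\alpha$ satisfy (3.1) at $(\bar c,\bar x)$ for some $D\in\mathcal T^0$. Given $\varepsilon>0$, move a Slater point for $\bar b$ towards $\bar x$ to obtain a Slater point $\hat x$ with $F(\hat x)\le F(\bar x)+\alpha\varepsilon$. For $b$ near $\bar b$, the point $\hat x$ is still a Slater point and $\|b-\bar b\|_\infty\le\alpha\varepsilon$. By (3.1), the non-empty closed set

$$\{y\in\mathcal F(b)\mid F(y)\le F(\hat x)\}$$

lies within distance $\varepsilon$ of $\bar x$. Thus $P(\bar c,b)$ has solutions, all within distance $\varepsilon$ of $\bar x$.

Choose a solution $x^*(b)$. Since $\varepsilon$ was arbitrary, $x^*(b)\to\bar x$ as $b\to\bar b$. On a small ball $V$ we therefore have $x^*(b)\in U$ and, by continuity of $g$, $T_b(x^*(b))\subset T^\delta$. By (F1) and Lemma 3.1(ii), $T_b(x^*(b))$ contains a member of $\mathcal T^\delta$. Now apply (i). $\square$

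Since the solution does not depend on $c\in W$, (1.2) becomes

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\limsup_{b,b'\to\bar b,\ b\ne b'}\frac{\|x^*(b)-x^*(b')\|}{\|b-b'\|_\infty}. \tag{3.2}$$

**Remark 3.1.** This number is finite. By (F2) and compactness, one $\alpha=\min m>0$ serves in (3.1) for $c=\bar c$, all $D\in\mathcal T^\delta$ and all $x$ in a closed ball around $\bar x$ inside $U$. Label $b,b'$ near $\bar b$ so that $F(x^*(b'))\le F(x^*(b))$, and take $D$ active at $x^*(b)$. Then (3.1) gives $\alpha\|x^*(b')-x^*(b)\|\le\|b'-b\|_\infty$.

Keeping $\delta$ fixed, define

$$\varphi_b(z):=\min_{D\in\mathcal T^\delta}f_b^D(z).$$

The value $f_b^D(z)$ is jointly continuous in $z$, $b$ and the tuple enumerating $D$. By Lemma 3.1(iii), the minimum is therefore attained and is continuous in $(z,b)$. Also $\varphi_b\ge0$ and $\varphi_{\bar b}(\bar x)=0$.

**Theorem 3.1.** *Assume ENC and fix $\delta\in\,]0,\delta_0]$.*

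(i) *$\varphi_b(x^*(b'))\le\|b-b'\|_\infty$ for all $b\in C(T,\mathbb R)$ and $b'\in V$.*

(ii) *For $z\in U$ and $b\in C(T,\mathbb R)$, the continuous function*

$$b^z_t:=\max\{g_t(z),\ b_t-\varphi_b(z)\},\qquad t\in T,$$

*satisfies $\|b^z-b\|_\infty\le\varphi_b(z)$ and $\mathcal F^*(\bar c,b^z)=\{z\}$.*

(iii) *$f_b(z)=\varphi_b(z)$ for all $(z,b)$ near $(\bar x,\bar b)$.*

*Proof.* (i) By Proposition 3.1(ii), $g(x^*(b'))\le b'$, with equality on some $D\in\mathcal T^\delta$. For that $D$ we have $f_b^D(x^*(b'))\le\|b-b'\|_\infty$.

(ii) Choose $D\in\mathcal T^\delta$ with $f_b^D(z)=\varphi_b(z)=:\rho$. Since $g(z)\le b+\rho$, we have $b-\rho\le b^z\le b+\rho$. Moreover $g(z)\le b^z$, with equality on $D$ because $b_t-\rho\le g_t(z)$ there. Apply Proposition 3.1(i).

(iii) Part (ii) gives $f_b(z)\le\varphi_b(z)$. For $(z,b)$ near $(\bar x,\bar b)$, every $b'$ with $\|b-b'\|_\infty<\varphi_b(z)$ lies in $V$. For such $b'$, part (i) shows that $z\ne x^*(b')$. Hence $f_b(z)\ge\varphi_b(z)$. $\square$

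## 4. THE D.C. FORMULAE FOR THE LIPSCHITZ MODULUS OF $\mathcal F^*$

Following [8], put

$$\mathcal S(z,b,\delta):=\{D\in\mathcal T^\delta\mid f_b^D(z)=f_b(z)\}.$$

For fixed $\delta\in\,]0,\delta_0]$, this family is non-empty near $(\bar x,\bar b)$, by Theorem 3.1(iii). We compare the modulus with

$$L(\delta):=\limsup_{\substack{(z,b)\to(\bar x,\bar b)\\ f_b(z)>0}}\ \inf_{D\in\mathcal S(z,b,\delta)}\big(d_*(0_n,\Delta_b^D(z))\big)^{-1}.$$

### 4.1. The upper estimate

**Lemma 4.1.** *Under ENC, $\operatorname{lip}\mathcal F^*(\bar c,\bar b)\le L(\delta)$ for every $\delta\in\,]0,\delta_0]$.*

*Proof.* Let $0<\kappa<\operatorname{lip}\mathcal F^*(\bar c,\bar b)$. By (3.2), there are $b,b'$ arbitrarily close to $\bar b$, and $\eta>0$ depending on them, such that

$$\kappa\|b-b'\|_\infty+2\eta<\|x^*(b)-x^*(b')\|.$$

Write $x':=x^*(b')$. Let $p$ be the convolution of $\|\cdot-x'\|$ with a smooth probability density supported in $\{\|y\|\le\eta\}$. Then $p$ is smooth, $\|\nabla p\|_*\le1$, and $p$ differs from $\|\cdot-x'\|$ by at most $\eta$.

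Let $z$ minimize the continuous coercive function $\kappa\varphi_b+p$ on $\mathbb R^n$. Comparing with its value at $x'$ and using Theorem 3.1(i), we get

$$\|z-x'\|\le\kappa\varphi_b(z)+p(z)+\eta\le\kappa\|b-b'\|_\infty+2\eta<\|x^*(b)-x'\|.$$

Hence $z\ne x^*(b)$, and $z\to\bar x$ as $b,b'\to\bar b$. For $b,b'$ close enough to $\bar b$, Theorem 3.1 gives $f_b(z)=\varphi_b(z)$. This value is positive, since otherwise $b^z=b$ and $z=x^*(b)$.

Take any $D\in\mathcal S(z,b,\delta)$. As $f_b^D\ge\varphi_b$, with equality at $z$, the point $z$ also minimizes $\kappa f_b^D+p$. Therefore

$$\kappa\,(f_b^D)'(z;w)+\langle\nabla p(z),w\rangle\ge0\quad\text{for all }w\in\mathbb R^n.$$

By (2.1), $-\nabla p(z)/\kappa\in\Delta_b^D(z)$, so $d_*(0_n,\Delta_b^D(z))\le1/\kappa$. This holds for every $D\in\mathcal S(z,b,\delta)$, at pairs $(z,b)$ arbitrarily close to $(\bar x,\bar b)$. Thus $L(\delta)\ge\kappa$. $\square$

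### 4.2. The lower estimate and the main theorem

**Lemma 4.2.** *Under ENC, if $T$ is finite, then $L(\delta)\le\operatorname{lip}\mathcal F^*(\bar c,\bar b)$ for every $\delta\in\,]0,\delta_0]$.*

*Proof.* Let $\kappa>\operatorname{lip}\mathcal F^*(\bar c,\bar b)$, so that $x^*$ is $\kappa$-Lipschitz on a ball $V_0\subset V$ centered at $\bar b$. Take $(z,b)$ with $\rho:=f_b(z)>0$, so close to $(\bar x,\bar b)$ that Theorem 3.1 applies and $b,b^z\in V_0$. Then $z=x^*(b^z)$. For $k\ge1$, put

$$z_k:=x^*\big(b^z+\tfrac1k(b-b^z)\big),\qquad w_k:=k(z_k-z).$$

Since $\|b-b^z\|_\infty\le\rho$, we have $\|w_k\|\le\kappa\rho$. Along a subsequence, $w_k\to w$ with $\|w\|\le\kappa\rho$. By Theorem 3.1(i), there are $D_k\in\mathcal T^\delta$ with

$$f_b^{D_k}(z_k)\le\rho-\rho/k. \tag{4.1}$$

As $T$ is finite, we may assume that $D_k=D$ is constant. The function $f_b^D$ is locally Lipschitz and $f_b^D(z)\ge\varphi_b(z)=\rho$, so (4.1) yields

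$$f_b^D(z)=\rho\quad\text{and}\quad(f_b^D)'(z;w)\le-\rho. \tag{4.2}$$

Thus $D\in\mathcal S(z,b,\delta)$. By (2.1), every $v\in\Delta_b^D(z)$ satisfies $\rho\le-\langle v,w\rangle\le\kappa\rho\|v\|_*$. Hence $d_*(0_n,\Delta_b^D(z))\ge1/\kappa$, and so $L(\delta)\le\kappa$. $\square$

The two lemmas give the main theorem of [8].

**Theorem 4.1.** *If ENC holds at $((\bar c,\bar b),\bar x)$, then*

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)\le\limsup_{\substack{(z,b,\delta)\to(\bar x,\bar b,0)\\ f_b(z)>0}}\ \inf_{D\in\mathcal S(z,b,\delta)}\Big(d_*\big(0_n,\partial f^D_{1,b}(z)\div\partial f^D_{2,b}(z)\big)\Big)^{-1}. \tag{4.3}$$

*If, in addition, $T$ is finite, then*

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\limsup_{\substack{(z,b)\to(\bar x,\bar b)\\ f_b(z)>0}}\ \min_{\substack{D\in\mathcal T^0\\ f_b^D(z)=f_b(z)}}\Big(d_*\big(0_n,\partial f^D_{1,b}(z)\div\partial f^D_{2,b}(z)\big)\Big)^{-1}. \tag{4.4}$$

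*Proof.* The right-hand side of (4.3) is at least $\limsup_{\delta\searrow0}L(\delta)$, so Lemma 4.1 gives (4.3). If $T$ is finite, then $\mathcal T^\delta=\mathcal T^0$ for small $\delta>0$. For such $\delta$ the right-hand side of (4.4) is $L(\delta)$, and Lemmas 4.1 and 4.2 give the equality. $\square$

**Remark 4.1.** The triples produced in Lemma 4.1 have $\mathcal S(z,b,\delta)\neq\emptyset$. Hence (4.3) remains true when the upper limit is restricted to such triples.

## 5. COMPLEMENTS AND FINAL COMMENTS

### 5.1. Exactness for infinitely many constraints

Lemma 4.2 uses the finiteness of $T$ only to pass from (4.1) to (4.2). The openness in Lemma 3.1(iii) allows this passage in general.

**Theorem 5.1.** *Under ENC, for any compact metric space $T$, one has $\operatorname{lip}\mathcal F^*(\bar c,\bar b)=L(\delta)$ for every fixed $\delta\in\,]0,\delta_0]$.*

*Proof.* Follow the proof of Lemma 4.2 up to (4.1). It suffices to find $D\in\mathcal T^\delta$ satisfying (4.2).

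Call a d.c. function $h$ *descending* if either $h(z)<\rho$, or $h(z)=\rho$ and $h'(z;w)\le-\rho$. A maximum of finitely many descending functions is descending. By (4.1), the convex function $\max_{t\in T}(g_t-b_t)$ is descending. Put

$$h_t:=b_t-g_t,\qquad E:=\{t\in T^\delta\mid h_t\text{ is descending}\}.$$

If $D\in\mathcal T^\delta$ and $D\subset E$, then $f_b^D$ is descending and $f_b^D(z)\ge\rho$, which is (4.2).

To find such a $D$, pass to a subsequence along which enumerations of the $D_k$ converge to a tuple $\mathbf t$. We claim that each entry $s=\lim s_k$ of $\mathbf t$, with $s_k\in D_k$, lies in the closure of $E$. This is clear if $h_{s_k}(z)<\rho$ infinitely often. Otherwise, for large $k$,

$$h_{s_k}(z)\ge\rho\quad\text{and}\quad h_{s_k}(z_k)\le\rho-\rho/k.$$

In the limit, $h_s(z)=\rho$. Moreover, any $u_k\in\partial g_{s_k}(z_k)$ satisfies

$$\langle u_k,w_k\rangle\ge k\big(g_{s_k}(z_k)-g_{s_k}(z)\big)\ge\rho .$$

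By (F2) and (F3), $g_s'(z;w)\ge\rho$, so $s\in E$. This proves the claim.

By Lemma 3.1(iii), the enumerations of members of $\mathcal T^\delta$ form a neighborhood of $\mathbf t$ in $(T^\delta)^n$. By the claim, this neighborhood meets $E^n$. $\square$

The theorem keeps $\delta$ fixed while $(z,b)\to(\bar x,\bar b)$. For infinite $T$ we do not assert equality in the joint upper limit (4.3), since the neighborhood in Theorem 3.1(iii) depends on $\delta$.

### 5.2. The linear case

Let $f=0$ and $g_t=\langle a_t,\cdot\rangle$. For $|D|=n$, let $A_D$ be the matrix with rows $a_t$, $t\in D$. When it is invertible, put $\|A_D^{-1}\|:=\max_{\|\beta\|_\infty\le1}\|A_D^{-1}\beta\|$.

Cánovas, Gómez-Senent and Parra [4] proved the inequality '$\ge$' in the next formula. They obtained equality under an additional hypothesis, which holds when $T$ is finite or $n\le3$. Whether that hypothesis can be removed is recorded as open in [8], Section 5.3, and in [10], Section 2, and we know of no earlier answer. The proof below uses the classical piecewise affine dependence of a linear program on its right-hand side, applied to at most $2n$ constraints.

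**Proposition 5.1.** *In the linear case, under ENC, for every $n$ and every compact metric space $T$,*

$$\operatorname{lip}\mathcal F^*(\bar c,\bar b)=\max_{D\in\mathcal T^0}\|A_D^{-1}\|.$$

*Proof.* Statements (i) and (ii) of Lemma 3.1 now do not depend on $x$, so they hold at every $x\in\mathbb R^n$. For $D\in\mathcal T^{\delta_0}$ the matrix $A_D$ is invertible: if $A_Dw=0$, taking $y=x\pm w$ in (3.1) gives $w=0_n$. By Lemma 3.1(iii) and the continuity of $t\mapsto a_t$, the maximum $M(\delta):=\max_{D\in\mathcal T^\delta}\|A_D^{-1}\|$ exists for $\delta\le\delta_0$, and $M(\delta)\to M(0)$ as $\delta\searrow0$. Fix $\delta\in\,]0,\delta_0]$.

*Step 1. The inequality '$\le$'.* Take $b^0,b^1\in V$. For $j=0,1$, choose $D_j\in\mathcal T^\delta$ contained in $T_{b^j}(x^*(b^j))$. For $\tau\in[0,1]$, put $b^\tau:=(1-\tau)b^0+\tau b^1$ and consider the finite linear program

$$\operatorname{Inf}\ \langle\bar c,y\rangle\quad\text{s.t.}\quad\langle a_t,y\rangle\le b_t^\tau,\ \ t\in D_0\cup D_1 .$$

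The point $(1-\tau)x^*(b^0)+\tau x^*(b^1)$ is feasible, and the objective is bounded below because $D_0$ is a KKT set. So there is a solution $y(\tau)$, with an active KKT set of at most $n$ elements. By Lemma 3.1(ii), this set belongs to $\mathcal T^\delta$.

By (3.1), any feasible point at which some $D\in\mathcal T^\delta$, $D\subset D_0\cup D_1$, is active is the unique solution. Hence $y(j)=x^*(b^j)$ for $j=0,1$. Also, for each such $D$, we have $y(\tau)=A_D^{-1}(b^\tau_t)_{t\in D}$ on the closed interval of those $\tau$ for which this point is feasible. These finitely many intervals cover $[0,1]$, so

$$\|x^*(b^1)-x^*(b^0)\|\le M(\delta)\,\|b^1-b^0\|_\infty .$$

Thus the modulus is at most $M(\delta)$. Now let $\delta\searrow0$.

*Step 2. The inequality '$\ge$'.* Take $D\in\mathcal T^0$ and a small $y\ne0_n$, and put

$$z:=\bar x+y,\qquad\rho:=\|A_Dy\|_\infty,\qquad b:=\max\{\bar b,\ g(z)-\rho\}.$$

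Then $b\ge\bar b$, with equality on $D$, so $x^*(b)=\bar x$ by Proposition 3.1(i). Also $f_b^D(z)\le\rho$, so Theorem 3.1(ii) gives $x^*(b^z)=z$ and $\|b^z-b\|_\infty\le\rho$. As $y\to0_n$ along a ray, both $b$ and $b^z$ tend to $\bar b$. By (3.2), the modulus is at least $\|y\|/\|A_Dy\|_\infty$. Maximizing over the ray and over $D$ gives $M(0)$. $\square$

Under ENC, the modulus thus has an exact expression for every problem (1.1). In the linear case this expression involves only the nominal data. In the general convex case it still involves nearby points and parameters, and we leave open whether they can be eliminated.

## REFERENCES

[1] D. Azé and J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM: COCV* **10** (2004) 409–425.

[2] J.M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* **303** (1987) 517–527.

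[3] M.J. Cánovas, M. Fukushima and J. Parra, Lipschitz modulus of the argmin mapping in convex quadratic optimization. Preprint arXiv:2511.11455 (2025).

[4] M.J. Cánovas, F.J. Gómez-Senent and J. Parra, On the Lipschitz modulus of the argmin mapping in linear semi-infinite optimization. *Set-Valued Anal.* **16** (2008) 511–538.

[5] M.J. Cánovas, A. Hantoute, M.A. López and J. Parra, Lipschitz behavior of convex semi-infinite optimization problems: A variational approach. *J. Global Optim.* **41** (2008) 1–13.

[6] M.J. Cánovas, A. Hantoute, M.A. López and J. Parra, Stability of indices in the KKT conditions and metric regularity in convex semi-infinite optimization. *J. Optim. Theory Appl.* **139** (2008) 485–500.

[7] M.J. Cánovas, A. Hantoute, M.A. López and J. Parra, Lipschitz modulus of the optimal set mapping in convex semi-infinite optimization via minimal subproblems. *Pacific J. Optim.* **4** (2008).

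[8] M.J. Cánovas, A. Hantoute, M.A. López and J. Parra, Lipschitz modulus in convex semi-infinite optimization via d.c. functions. *ESAIM: COCV* **15** (2009) 763–781.

[9] M.J. Cánovas, D. Klatte, M.A. López and J. Parra, Metric regularity in convex semi-infinite optimization under canonical perturbations. *SIAM J. Optim.* **18** (2007) 717–732.

[10] M.J. Cánovas, A.Y. Kruger, M.A. López, J. Parra and M.A. Théra, Calmness modulus of linear semi-infinite programs. *SIAM J. Optim.* **24** (2014) 29–48.

[11] V.F. Demyanov and A.M. Rubinov, *Constructive Nonsmooth Analysis*. Peter Lang, Frankfurt am Main (1995).

[12] I. Ekeland, On the variational principle. *J. Math. Anal. Appl.* **47** (1974) 324–353.

[13] M.A. Goberna and M.A. López, *Linear Semi-Infinite Optimization*. John Wiley & Sons, Chichester (1998).

[14] A.D. Ioffe, Metric regularity and subdifferential calculus. *Russian Math. Surveys* **55** (2000) 501–558.

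[15] G. Nürnberger, Unicity in semi-infinite optimization, in *Parametric Optimization and Approximation*, B. Brosowski and F. Deutsch Eds., Birkhäuser, Basel (1984) 231–247.

[16] R.T. Rockafellar, *Convex Analysis*. Princeton University Press, Princeton (1970).
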